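# THE MOREAU–ROCKAFELLAR FORMULA ON PARTIALLY ORDERED VECTOR SPACES WITHOUT ORDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

Papageorgiou proved the subdifferential sum formula for convex mappings into a normal, order complete space. We determine what is needed in place of order completeness. If $X\neq\{0\}$ is locally convex and $Y$ is normal and Archimedean, the formula holds under his continuity assumption exactly when $Y$ has the $\kappa$-interpolation property for $\kappa=\max(\aleph_0,\dim X)$. We then consider mappings between Banach spaces that are continuous on closed domains, the cone being closed and normal. There the least cardinal that always suffices is the density of $X$, and the cardinals that are always necessary are determined by a chain form of Corson's property (C).

**1. Introduction.** The calculus of convex mappings with values in an ordered space $Y$ goes back to Valadier [21] and Zowe [22]. Its basic rule is the Moreau–Rockafellar formula

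$$\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)\qquad\forall x\in X.\tag{MR}$$

Papageorgiou [14, Theorem 4.1] proved it when $Y$ is normal and order complete and $f_1$ is continuous at a point of $\operatorname{dom}f_2$. Related results are due to Théra [18] and Borwein [6]. The continuity assumption was relaxed to general position in the theory of Kusraev and Kutateladze [12], and equivariant versions were given by Boccuto [3]. These sum rules rest on the Hahn–Banach–Kantorovich theorem and keep the order completeness of $Y$.

There is a reason for this. By Bonnice–Silverman [4] and To [19] (see also Ioffe [11] and Borwein [7]), the Hahn–Banach theorem for *all* domain spaces forces order completeness. For a given domain, less may be enough. Abramovich and Wickstead [1] proved a Hahn–Banach theorem for continuous sublinear operators from a separable Banach space into a Banach lattice with the countable interpolation property (see also [9]). Cardinal restrictions of this kind already appear in Aronszajn–Panitchpakdi [2]. For the existence of subgradients in incomplete ranges, see Németh [13].

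In this paper we fix $X$ and ask for which $Y$ the formula holds. In §3 we answer this for every nonzero locally convex $X$ and every normal Archimedean $Y$. The condition is interpolation between sets whose cardinality is at most the Hamel dimension of $X$, or countable if that dimension is finite (Theorem 3.2). This contains the theorem of [14] and gives (MR) for many incomplete ranges. It also shows that the result of [1] does not carry over to the formula as stated in [14], which fails for $X=\ell_2$, $Y=\ell_\infty/c_0$.

In §§4 and 5, $X$ is a Banach space, $Y$ is a Banach space with a closed normal cone, and the mappings are continuous on closed domains. We show that $\kappa$-interpolation suffices for all such $Y$ exactly when $\kappa\ge\operatorname{dens}X$ (Theorem 4.1). It is necessary for all such $Y$ exactly when, for each uncountable regular $\lambda\le\kappa$, the space $X$ contains a decreasing $\lambda$-sequence of nonempty closed convex sets with empty intersection (Theorem 5.1). So we can identify the Banach spaces on which this form of (MR) is equivalent to a $\kappa$-interpolation property. They include the separable spaces, $\ell_1(I)$ and $\ell_\infty$, but no nonseparable reflexive space.

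The one-step extension argument in §3 is the classical one, used as in [1] and written for convex relations as in [5]. Lemma 3.3 is in the spirit of the converses in [7] and [11], and Lemma 5.1 adapts an argument of Pol [16]. To our knowledge the three characterizations are new.

Throughout, all spaces are real and no mapping takes the value $-\infty$.

**2. Preliminary material.** Let $X\ne\{0\}$ and $Y$ be Hausdorff locally convex spaces, with $Y$ ordered by a proper convex cone $K_Y^+$. We put $\overline Y=Y\cup\{+\infty\}$. The space $Y$ is *Archimedean* if $ny\le y'$ for all $n\in\mathbb N$ implies $y\le0$. Order complete spaces and spaces with a closed cone are Archimedean. The space $Y$ is *normal* if the origin has a basis of full neighborhoods; order intervals are then bounded [15]. An *ordered Banach space* will mean a Banach space with a closed normal cone.

We write $\dim X$ for the Hamel dimension and $\operatorname{dens}X$ for the least cardinality of a dense subset. We fix a closed hyperplane $H\subset X$ and a vector $z\notin H$, and write points of $X$ as $h+tz$ with $h\in H$, $t\in\mathbb R$. The letter $\kappa$ always denotes an infinite cardinal.

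For a convex $f\colon X\to\overline Y$ and $x\in\operatorname{dom}f$, the subdifferential $\partial f(x)$ consists of the continuous linear $T\colon X\to Y$ with $Tw\le f(x+w)-f(x)$ for all $w$. It is empty for $x\notin\operatorname{dom}f$. The inclusion $\supseteq$ in (MR) is always true. Continuity of $f$ at $x_0$ includes the requirement $x_0\in\operatorname{int}\operatorname{dom}f$.

DEFINITION 2.1. The pair $(X,Y)$ has the *sum rule* if (MR) holds for all convex $f_1,f_2\colon X\to\overline Y$ with $f_1$ continuous at a point of $\operatorname{dom}f_2$. It has the *continuous sum rule* if (MR) holds whenever, in addition, each $f_i$ has a closed domain and a continuous restriction to that domain.

DEFINITION 2.2. For $A,B\subset Y$, we write $A\le B$ if $a\le b$ for all $a\in A$, $b\in B$. The space $Y$ has the *$\kappa$-interpolation property* if for all nonempty $A\le B$ of cardinality at most $\kappa$ there is $y\in Y$ with $A\le y\le B$.

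Order completeness is equivalent to $\kappa$-interpolation for every $\kappa$.

We first reduce interpolation to monotone families. For infinite cardinals $\mu,\nu$, consider the following statement.

$I(\mu,\nu)$: *If $(a_\xi)_{\xi<\mu}$ is increasing, $(b_\alpha)_{\alpha<\nu}$ is decreasing and $\{a_\xi\}\cup\{a'\}\le\{b_\alpha\}\cup\{b'\}$, then some element of $Y$ lies between these two sets.*

Changing signs shows that $I(\mu,\nu)$ and $I(\nu,\mu)$ are equivalent.

LEMMA 2.1. *If $I(\mu,\nu)$ holds for all infinite regular $\mu\le\nu\le\kappa$, then $Y$ has the $\kappa$-interpolation property.*

*Proof.* By symmetry and passage to cofinal subfamilies, $I(\mu,\nu)$ holds for all infinite $\mu,\nu\le\kappa$. Call $B$ *special* if it has the form $\{b_\alpha\}_{\alpha<\nu}\cup\{b'\}$ with $(b_\alpha)$ decreasing and $\nu\le\kappa$. Sets with one or two points are special.

Fix a special $B$. We show by induction on $|A|\le\kappa$ that any nonempty $A\le B$ can be interpolated. For $|A|\le2$ this is the hypothesis. For larger finite $A$, replace two of its points by an element lying between them and $B$. If $A=\{a_\xi\}_{\xi<\mu}$ with $\mu=|A|$ infinite, choose recursively $c_\xi$ with

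$$\{a_\xi\}\cup\{c_\eta:\eta<\xi\}\le c_\xi\le B,$$

and apply the hypothesis to the increasing family $(c_\xi)$.

Now fix any $A$ with $|A|\le\kappa$. The same induction on $|B|$, with the inequalities reversed, reduces an arbitrary $B$ with $|B|\le\kappa$ to special sets. □

The next lemma will take the place of continuity in §3.

LEMMA 2.2. *If $Y$ is Archimedean, $C$ is a convex subset of a vector space of dimension at most $\kappa$, and $\phi\colon C\to Y$ is convex, then there is $D\subset C$ with $|D|\le\kappa$ such that $\phi(D)$ and $\phi(C)$ have the same lower bounds.*

*Proof.* First, $K_Y^+\cap G$ is closed for each finite dimensional subspace $G\subset Y$. Indeed, if $k$ is in its closure and $k_0$ is in its relative interior, then $k_0+nk\ge0$ for all $n$, so $k\ge0$.

The space containing $C$ is a union of at most $\kappa$ finite dimensional subspaces $F$. Choose a countable dense subset of each $C\cap F$, and let $D$ be the union of these subsets.

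Let $y\le\phi(D)$ and $c\in C\cap F$. Choose $c_1,\dots,c_r\in C\cap F$ so that $c,c_1,\dots,c_r$ is an affine basis of the affine hull of $C\cap F$. The simplex with these vertices contains points $c+\sum_j\varepsilon_j(c_j-c)$ of $D$ with all $\varepsilon_j$ arbitrarily small. By convexity,

$$0\le\phi(c)-y+\sum_j\varepsilon_j\bigl(\phi(c_j)-\phi(c)\bigr).$$

These vectors lie in a fixed finite dimensional subspace, so $y\le\phi(c)$. □

All our necessity proofs use the following test. For $a'\le b'$ put

$$q(h+tz)=t^-b'-t^+a'=-ta'+t^-(b'-a').$$

This mapping is finite, continuous and sublinear.

LEMMA 2.3. *If $f\colon X\to\overline Y$ is convex, $f(0)=0$, $f(h+tz)\ge t^+a'-t^-b'$ for all $h,t$, and* (MR) *holds for $q$ and $f$, then there is $y\in[a',b']$ with $ty\le f(h+tz)$ for all $h,t$.*

*Proof.* We have $0\in\partial(q+f)(0)$, so there is a linear $S$ with $S\le f$ and $-S\le q$. Since $q$ vanishes on $H$, so does $S$. Take $y=Sz$. Evaluating $-S\le q$ at $\pm z$ gives $a'\le y\le b'$. □

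**3. The sum rule and the Hamel dimension.** We prove sufficiency under a weaker qualification than continuity. It is of the general position type (compare [12]).

DEFINITION 3.1. The pair $f_1,f_2$ satisfies (Q) if there is $x_0\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ with the following property. For all neighborhoods $W$ and $V$ of the origins of $X$ and $Y$, the differences $u-v$ with $u,v\in W$ and

$$f_1(x_0+u)+f_2(x_0+v)\le f_1(x_0)+f_2(x_0)+y\quad\text{for some }y\in V$$

form a neighborhood of the origin.

REMARK. If $f_1$ is continuous at $x_0\in\operatorname{dom}f_2$, then (Q) holds with $v=0$. It also holds if $X,Y$ are Fréchet spaces, both epigraphs are closed, and $\operatorname{dom}f_1-\operatorname{dom}f_2$ is absorbing. To see this, we use Ursescu's theorem [20]: if $L$ is a continuous linear map between Fréchet spaces, $C\ni0$ is closed and convex, and $L(C)$ is absorbing, then $L$ maps relative neighborhoods of $0$ in $C$ onto neighborhoods of $0$. Apply it to $L(u,y_1,v,y_2)=u-v$ and the product of the sets $\operatorname{epi}f_i-(x_0,f_i(x_0))$.

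Suppose that (Q) holds and $T\in\partial(f_1+f_2)(x)$. Put

$$g_1(w)=f_1(x+w)-f_1(x),\qquad g_2(w)=f_2(x+w)-f_2(x)-Tw.$$

Then $g_1(0)=g_2(0)=0$ and $g_1+g_2\ge0$. To prove (MR) we need a continuous linear $S$ with

$$S\le g_1,\qquad -S\le g_2,\tag{1}$$

since then $S\in\partial f_1(x)$ and $T-S\in\partial f_2(x)$. For integers $n\ge1$ define the convex mappings

$$p_n(w,v)=n\,[\,g_1(v+w/n)+g_2(v)\,],$$

and let

$$\Gamma=\{(w,y)\in X\times Y:\ y\ge p_n(w,v)\text{ for some }n\text{ and some }v\in X\}.$$

Call a linear map $S$ from a subspace $M\subset X$ into $Y$ *dominated* if $Sm\le y$ whenever $m\in M$ and $(m,y)\in\Gamma$. For $M=X$ this is equivalent to (1).

LEMMA 3.1. *The set $\Gamma$ is a convex cone which contains the origin and projects onto $X$, and $(0,y)\in\Gamma$ implies $y\ge0$. If $Y$ is normal, then every dominated map is continuous.*

*Proof.* Since $g_i(0)=0$, we have $tg_i(u)\ge ng_i(tu/n)$ for $0<t\le n$. Hence $\Gamma$ is the cone generated by the convex set

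$$\{(u-v,y):y\ge g_1(u)+g_2(v)\},$$

which contains the origin. The assertion about $(0,y)$ follows from $g_1+g_2\ge0$.

Let $V$ be a neighborhood of $0$ in $Y$. Choose a balanced neighborhood $V_1$ with $V_1+V_1+V_1\subset V$, and a neighborhood $W$ with $T(W)\subset V_1$. Let $U$ be the neighborhood given by (Q) for $W$ and $V_1$. Put $c=(g_1+g_2)(x_0-x)$ and choose $\varepsilon\in(0,1]$ with $\varepsilon c\in V_1$.

For $w=u-v\in U$ as in (Q), we have $(w,\,c+y-Tv)\in\Gamma$ with $y\in V_1$. So for every $w\in\varepsilon U$ there is $y'\in V$ with $(w,y')\in\Gamma$. In particular $\Gamma$ projects onto $X$.

If $V$ is full and symmetric, $S$ is dominated, and $\pm m\in M\cap\varepsilon U$, then $Sm$ lies between two points of $V$. Thus $Sm\in V$. □

THEOREM 3.1. *If $Y$ is normal and has the $\kappa$-interpolation property, and the convex mappings $f_1,f_2$ satisfy* (Q), *then* (MR) *holds in each of the following cases:*

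(a) *$Y$ is Archimedean and $\dim X\le\kappa$;*

(b) *$K_Y^+$ is closed, $X$ is metrizable, $\operatorname{dens}X\le\kappa$, and each $f_i$ is continuous on its domain.*

*Proof.* The zero map on $\{0\}$ is dominated. By Zorn's lemma there is a maximal dominated map $S\colon M\to Y$, and it is continuous by Lemma 3.1. It is enough to show that $M=X$.

Suppose $u\notin M$. Consider the convex mappings

$$\phi_n^\pm(m,v)=p_n(m\pm u,v)-Sm$$

on their effective domains in $M\times X$. Let $B$ be the set of values of all the $\phi_n^+$, and $A$ the set of values of all the $-\phi_n^-$. Both are nonempty because $\Gamma$ projects onto $X$. If $(m+u,y)$ and $(m'-u,y')$ belong to $\Gamma$, then so does their sum, and so $Sm'-y'\le y-Sm$. Hence $A\le B$.

For each $\phi_n^\pm$ there is a set of at most $\kappa$ values having the same lower bounds as its whole range. In case (a) this is Lemma 2.2. In case (b), $\phi_n^\pm$ is continuous on its domain, that domain has a dense subset of cardinality at most $\kappa$, and the cone is closed. Therefore $\kappa$-interpolation gives $y_0$ with $A\le y_0\le B$.

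Extend $S$ by $Su=y_0$. If $t>0$ and $(m\pm tu,y)\in\Gamma$, then $(m/t\pm u,\,y/t)\in\Gamma$. So $\pm y_0\le y/t-Sm/t$, that is, $S(m\pm tu)\le y$. The extension is dominated, which contradicts maximality. □

For the converse we need two lemmas. The first uses only one direction in $X$.

LEMMA 3.2. *If $Y$ is normal and Archimedean and* (MR) *holds for all finite continuous convex mappings on $X$, then $Y$ has the $\aleph_0$-interpolation property.*

*Proof.* By Lemma 2.1 it suffices to check $I(\aleph_0,\aleph_0)$. Let $a_n,b_n,a',b'$ be as in that statement. Put

$$e=b_0-a_0,\qquad\tilde a_n=a_n-2^{-n}e,\qquad\tilde b_n=b_n+2^{-n}e.$$

Then $2^{-n-1}e\le\tilde b_n-\tilde b_{n+1}\le2e$. Choose $t_n\downarrow0$ so that $\theta_n=t_{n+1}/(t_n-t_{n+1})\le2^{-n-1}$. Define $\phi\colon\mathbb R\to Y$ by

$$\phi(0)=0,\qquad\phi(t_n)=t_n\tilde b_n,\qquad\phi(-t_n)=-t_n\tilde a_n,$$

taking $\phi$ affine between consecutive nodes and on the half lines $[t_1,\infty)$ and $(-\infty,-t_1]$.

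The slope on $[t_{n+1},t_n]$ is $s_n=\tilde b_n+\theta_n(\tilde b_n-\tilde b_{n+1})$. Hence $\tilde b_n\le s_n$, and $s_n\le\tilde b_{n-1}$ for $n\ge1$. The reverse inequalities hold, with $\tilde a_n$, on the negative axis. If we replace $\phi$ by its chords on $[-t_N,0]$ and $[0,t_N]$, we get a piecewise affine mapping with increasing slopes, which is therefore convex. At any three given points it agrees with $\phi$ for large $N$. So $\phi$ is convex.

For $t>0$ the quotient $\phi(t)/t$ is a convex combination of $s_0$ and the $\tilde b_n$, so it is at least $a'$. Likewise $\phi(t)/t\le b'$ for $t<0$. All these quotients lie in one order interval, so $\phi$ is continuous at $0$, and hence everywhere.

Lemma 2.3 applied to $f(h+tz)=\phi(t)$ gives $y\in[a',b']$ with $\tilde a_n\le y\le\tilde b_n$ for all $n$. For $n\ge m$ we get $a_m-2^{-n}e\le y\le b_m+2^{-n}e$. Since $Y$ is Archimedean, $a_m\le y\le b_m$. □

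LEMMA 3.3. *If $\dim X\ge\kappa$ and $(X,Y)$ has the sum rule, then $Y$ has the $\kappa$-interpolation property.*

*Proof.* Let $A\le B$ be nonempty sets of cardinality at most $\kappa$, and fix $a'\in A$, $b'\in B$. Choose a linearly independent family in $H$ consisting of vectors $h_b$ $(b\in B)$ and $h'_a$ $(a\in A)$. For finitely supported nonnegative coefficients put

$$f\Bigl(\sum_b\beta_b(h_b+z)+\sum_a\alpha_a(h'_a-z)\Bigr)=\sum_b\beta_b\,b-\sum_a\alpha_a\,a,$$

and let $f=+\infty$ elsewhere. Then $f$ is well defined and convex.

At such a point $t=\sum\beta_b-\sum\alpha_a$, and

$$f+q=\Bigl(\sum\beta_b\,b+t^-b'\Bigr)-\Bigl(\sum\alpha_a\,a+t^+a'\Bigr).$$

The two brackets have the same total weight, so $f+q\ge0$. Lemma 2.3 gives $y$ with $y\le f(h_b+z)=b$ and $-y\le f(h'_a-z)=-a$ for all $a,b$. □

We can now state the main result of this section.

THEOREM 3.2. *If $Y$ is normal and Archimedean and $\kappa=\max(\aleph_0,\dim X)$, then the following are equivalent:*

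(1) *$(X,Y)$ has the sum rule;*

(2) (MR) *holds for all convex mappings satisfying* (Q);

(3) *$Y$ has the $\kappa$-interpolation property.*

*Proof.* Theorem 3.1(a) gives (3) → (2), and the Remark after Definition 3.1 gives (2) → (1). Finally, (1) → (3) follows from Lemma 3.2 if $\dim X$ is finite, and from Lemma 3.3 otherwise. □

When $X$ is allowed to vary, we recover the hypotheses of [14], both of which are then necessary.

COROLLARY. *The pair $(X,Y)$ has the sum rule for every $X$ if and only if $Y$ is normal and order complete.*

*Proof.* Theorem 3.2 gives sufficiency, and Lemma 3.3 gives the necessity of order completeness.

Suppose $Y$ is not normal. Then there is a neighborhood $W$ of $0$ such that each neighborhood $V$ of $0$ admits $0\le y_V\le w_V\in V$ with $y_V\notin W$ (see [15, Chapter 2]). Let $X$ be the space of finitely supported real functions on the set of these $V$. Give it the seminorms $|x(V)|$ and $\sum_V|x(V)|\,r(w_V)$, where $r$ runs over the continuous seminorms of $Y$. Put

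$$f_1(x)=\sum_V|x(V)|\,w_V,\qquad f_2(x)=-\sum_Vx(V)\,y_V.$$

Then $f_1$ is continuous and $0\in\partial(f_1+f_2)(0)$. The net of unit vectors tends to $0$ in $X$, so the linear map $f_2$ is discontinuous. Hence $\partial f_2(0)=\varnothing$, and (MR) fails. □

EXAMPLES. (1) Let $|I|>\kappa$, and let $Y$ be the Banach lattice of bounded functions on $I$ that are constant outside a set of cardinality at most $\kappa$. It is not order complete, but its order bounded subsets of cardinality at most $\kappa$ have suprema. So the sum rule holds whenever $\dim X\le\kappa$. For $\kappa=2^{\aleph_0}$ this covers every separable Banach space.

(2) The lattice $\ell_\infty/c_0$ has the $\aleph_0$-interpolation property [17]. It lacks the $\aleph_1$-interpolation property because of Hausdorff's gap [10]. So $(X,\ell_\infty/c_0)$ has the sum rule exactly when $\dim X\le\aleph_0$. In particular the sum rule fails on every infinite dimensional Banach space.

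**4. Continuous mappings and the density character.** From now on $X$ is a Banach space. The mapping in Lemma 3.3 need not be continuous on its domain. For continuous mappings the dimension gives way to the density, and this cardinal is optimal for each $X$.

THEOREM 4.1. *The following are equivalent:*

(1) *$(X,Y)$ has the continuous sum rule for every ordered Banach space $Y$ with the $\kappa$-interpolation property;*

(2) *$\operatorname{dens}X\le\kappa$.*

*If $\operatorname{dens}X>\kappa$, then* (MR) *fails for two finite continuous sublinear mappings into a Banach lattice with the $\kappa$-interpolation property.*

*Proof.* Theorem 3.1(b) gives (2) → (1). Suppose $\operatorname{dens}X>\kappa$, so that $\operatorname{dens}H>\kappa$. With $B_{H^*}$ the dual unit ball, let

$$\Omega=(B_{H^*}\times\{0\})\cup(\{0\}\times B_{H^*}).$$

Let $Y$ consist of the bounded functions $y$ on $\Omega$ for which there is $D\subset H$, $|D|\le\kappa$, such that $y(u^*,v^*)$ depends only on $u^*|_D$ and $v^*|_D$. This is a closed sublattice of $\ell_\infty(\Omega)$. It contains the pointwise supremum of any bounded family of at most $\kappa$ of its elements, so it has the $\kappa$-interpolation property.

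Define a continuous sublinear $f\colon X\to Y$ by

$$f(h+tz)(u^*,v^*)=\max\{t-u^*(h),\,-v^*(h)\}.$$

This is at least $0$ when $v^*=0$, and at least $t$ when $u^*=0$. So $f(h+tz)\ge-t^-\mathbf 1$. If (MR) held, Lemma 2.3 with $a'=0$ and $b'=\mathbf 1$ would give $y\in Y$ with $\pm y\le f(h\pm z)$ for all $h\in H$.

Let $D$ be a set as above for $y$. Choose $u^*\in H^*$ of norm one vanishing on $D$, and $h$ with $u^*(h)=1$. Then

$$y(u^*,0)\le f(h+z)(u^*,0)=0,\qquad -y(0,u^*)\le f(h-z)(0,u^*)=-1.$$

But $y(u^*,0)=y(0,u^*)$, a contradiction. □

Together with Lemma 3.2 this gives the following.

COROLLARY. *If $X$ is separable and $Y$ is an ordered Banach space, then $(X,Y)$ has the continuous sum rule if and only if $Y$ has the $\aleph_0$-interpolation property.*

Thus $(\ell_2,\ell_\infty/c_0)$ has the continuous sum rule, although it does not have the sum rule.

**5. Chains of convex sets and the necessity of interpolation.** It remains to find how much interpolation the continuous sum rule forces when $X$ is nonseparable. In this section $\lambda$ is an uncountable regular cardinal.

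DEFINITION 5.1. A *$\lambda$-chain* in $X$ is a decreasing family $(C_\alpha)_{\alpha<\lambda}$ of nonempty closed convex sets with empty intersection.

We start by extracting a triangular system from a chain.

LEMMA 5.1. *If $X$ contains a $\lambda$-chain, then there are a bounded family $(x_\alpha)_{\alpha<\lambda}$ in $H$ and functionals $x_\beta^*\in X^*$, $\beta<\lambda$, of norm one, such that*

$$x_\beta^*(x_\alpha)\ge1\quad(\beta\le\alpha),\qquad x_\beta^*(x_\alpha)=0\quad(\beta>\alpha).$$

*Proof.* We claim that there are a $\lambda$-chain and $\varepsilon>0$ such that $\sup_\alpha\operatorname{dist}(x,C_\alpha)>\varepsilon$ for every $x\in X$. Suppose not, and start from any $\lambda$-chain $(C^0_\alpha)$. Recursively choose $u_n$ within distance $2^{-n-1}$ of every $C_\alpha^{n-1}$, and let $C_\alpha^n$ be the intersection of $C_\alpha^{n-1}$ with the closed ball of radius $2^{-n}$ about $u_n$. These sets again form a $\lambda$-chain. The sequence $(u_n)$ is Cauchy and its limit belongs to every $C^0_\alpha$, a contradiction. This proves the claim, and after scaling we may take $\varepsilon=1$.

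Suppose that $x_\beta$, $x_\beta^*$ and ordinals $\xi_\beta<\lambda$ have been chosen for $\beta<\alpha$. The span $E_\alpha$ of $z$ and these $x_\beta$ has density less than $\lambda$. By regularity there is $\xi_\alpha<\lambda$, larger than all earlier $\xi_\beta$, with $\operatorname{dist}(E_\alpha,C_{\xi_\alpha})\ge1$. By separation there is $x_\alpha^*$ of norm one which vanishes on $E_\alpha$ and is at least $1$ on $C_{\xi_\alpha}$. Let $x_\alpha$ be the $H$-component of any point of $C_{\xi_\alpha}$.

Every $x_\beta^*$ vanishes at $z$, so the stated relations hold. Finally, pass to a subfamily of cardinality $\lambda$ on which $\|x_\alpha\|$ is bounded. □

Next we use such a system to encode two monotone families in one sublinear mapping.

LEMMA 5.2. *If $X$ contains a $\lambda$-chain, $Y$ is an ordered Banach space, and* (MR) *holds for all finite continuous sublinear mappings, then $I(\mu,\lambda)$ holds for every infinite cardinal $\mu\le\lambda$.*

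*Proof.* Let $(a_\xi)_{\xi<\mu}$, $(b_\alpha)_{\alpha<\lambda}$, $a'$, $b'$ be as in $I(\mu,\lambda)$, and put $e=b_0-a_0$.

*Step 1: a positive operator.* Let $\Omega$ be the disjoint union of $\mu$ (the left part) and $\lambda$ (the right part). Let $l_\xi$ be the indicator of the left indices below $\xi$, and $r_\alpha$ the indicator of the right indices below $\alpha$. The functions $\mathbf 1$, $l_\xi$ $(0<\xi<\mu)$ and $r_\alpha$ $(0<\alpha<\lambda)$ are linearly independent. Define a linear $J$ on their span by

$$J\mathbf 1=e,\qquad Jl_\xi=a_\xi-a_0,\qquad Jr_\alpha=b_0-b_\alpha.$$

A nonnegative element of the span is a nonnegative combination of functions

$$l_{\xi'}-l_\xi\quad(\xi<\xi'),\qquad r_{\alpha'}-r_\alpha\quad(\alpha<\alpha'),\qquad\mathbf 1-l_\xi-r_\alpha.$$

Their images are $a_{\xi'}-a_\xi$, $b_\alpha-b_{\alpha'}$ and $b_\alpha-a_\xi$. So $J$ is positive. It maps the unit ball for the supremum norm into $[-e,e]$, so it is bounded. It therefore extends to a positive operator on the closure $\mathcal E$ of the span in $\ell_\infty(\Omega)$.

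The space $\mathcal E$ contains every bounded function $F$ that is increasing on each part and has the same supremum on both. Indeed, each nonempty set $\{F>s\}$ has indicator $\mathbf 1-l_\xi-r_\alpha$ for some $\xi,\alpha$, and $F$ is a uniform limit of linear combinations of such indicators.

*Step 2: scalar sublinear functions.* Take $x_\alpha,x_\beta^*$ from Lemma 5.1. For $\sigma\in\{\mu,\lambda\}$, let $Q_\sigma$ be the convex cone generated by $\{x_\alpha:\alpha<\sigma\}$. For $h\in H$ and $\beta<\sigma$ put

$$n_\beta^\sigma(h)=\sup_{\gamma\le\beta}\bigl(-x_\gamma^*(h)\bigr)+\operatorname{dist}(h,Q_\sigma),\qquad n^\sigma(h)=\sup_{\beta<\sigma}n_\beta^\sigma(h).$$

These functions are sublinear and $2$-Lipschitz, and $n_\beta^\sigma$ increases with $\beta$. Each $u\in Q_\sigma$ is annihilated by some $x_\gamma^*$ with $\gamma<\sigma$. Hence $n^\sigma(h)\ge\operatorname{dist}(h,Q_\sigma)-\|h-u\|$ for all $u\in Q_\sigma$. Combining this with Lemma 5.1, we get

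$$n^\sigma\ge0,\qquad n^\sigma(x_\alpha)=0,\qquad n_\beta^\sigma(x_\alpha)\le-1\qquad(\beta\le\alpha<\sigma).\tag{2}$$

Let $N=2\sup_\alpha\|x_\alpha\|$. For $x=h+tz$ define

$$G(x)=\max\{t,\ n^\mu(h)/N\},$$

$$P_\xi(x)=\max\{t,\ n_\xi^\mu(h)/N\}+n^\lambda(h)\qquad(\xi<\mu),$$

$$R_\alpha(x)=\max\{G(x)+n_\alpha^\lambda(h),\ n^\lambda(h)\}\qquad(\alpha<\lambda).$$

These functions are sublinear and have a common Lipschitz constant. By (2), we have $P_\xi(x)\ge t$, $R_\alpha(x)\ge0$ and $G(x)\ge t^+$. Both families increase to the same supremum

$$G(x)+n^\lambda(h)\ \ge\ t^+.\tag{3}$$

Let $F(x)$ be the function on $\Omega$ equal to $P_\xi(x)$ on the left part and to $R_\alpha(x)$ on the right part. By Step 1, $F(x)\in\mathcal E$, and

$$f(x)=ta_0+JF(x)$$

defines a finite continuous sublinear mapping of $X$ into $Y$.

*Step 3: lower estimates.* Let $\delta>0$. If $t\ge0$, then by (3) there is $\alpha$ with $F(x)\ge t(\mathbf 1-r_\alpha)-\delta\mathbf 1$. Hence

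$$f(x)\ge tb_\alpha-\delta e\ge ta'-\delta e.$$

If $t<0$, there is likewise $\xi$ with $F(x)\ge tl_\xi-\delta\mathbf 1$. Hence

$$f(x)\ge ta_\xi-\delta e\ge tb'-\delta e.$$

Letting $\delta\to0$, we obtain $f(x)\ge t^+a'-t^-b'$.

*Step 4: upper estimates.* At $x=x_\alpha+z$ we have $G(x)=1$, and the supremum in (3) is $1$. By (2), $R_\beta(x)=0$ for $\beta\le\alpha$. So $F(x)\le\mathbf 1-r_\alpha$, and

$$f(x_\alpha+z)\le b_\alpha.$$

At $x=Nx_\xi-z$ with $\xi<\mu$, the supremum in (3) is $0$. By (2), $P_\eta(x)=-1$ for $\eta\le\xi$. So $F(x)\le-l_\xi$, and

$$f(Nx_\xi-z)\le-a_\xi.$$

By Step 3, Lemma 2.3 applies to $f$. By Step 4, the resulting $y\in[a',b']$ satisfies $a_\xi\le y\le b_\alpha$ for all $\xi,\alpha$. □

When $X$ has no $\lambda$-chain, we will adjoin the missing subgradients one at a time while preserving a failure of $\lambda$-interpolation.

By an *order unit space* we mean an Archimedean ordered vector space with an order unit $e\ne0$ and the norm $\|y\|=\inf\{r:-re\le y\le re\}$. Its cone is closed and normal, and its completion is again an order unit space. An *extension* of $Y$ is an order unit space that contains $Y$ as an ordered subspace and has the same unit.

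Fix a decreasing family $(b_\alpha)_{\alpha<\lambda}$ in $Y$. Call an extension $Y'$ *tight* if, for every lower bound $y'\in Y'$ of this family and every $\varepsilon>0$, there is a lower bound $y\in Y$ with $y'\le y+\varepsilon e$. Tightness is transitive, and the union of a chain of tight extensions is tight. The completion is also tight: given $y'$, choose $y_1\in Y$ with $\|y_1-y'\|\le\varepsilon/2$ and take $y=y_1-(\varepsilon/2)e$.

Call a pair of convex mappings $g_1,g_2\colon X\to\overline Y$ *admissible* if it satisfies the hypotheses of the continuous sum rule, $g_1(0)=g_2(0)=0$, and $g_1+g_2\ge0$.

LEMMA 5.3. *If $X$ contains no $\lambda$-chain, $Y$ is an order unit space and $g_1,g_2$ is admissible, then there are a tight extension $Y'$ of $Y$ and a linear $S\colon X\to Y'$ satisfying* (1).

*Proof.* Define $p_n$ and $\Gamma$ as in §3, with $x=0$ and $T=0$. On $Y\times X$ put

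$$\rho(y,w)=\inf\{r\in\mathbb R:\ y+y'\le re\text{ for some }y'\text{ with }(w,y')\in\Gamma\}.$$

By Lemma 3.1 the set on the right is nonempty. It is also bounded below: if we fix $(-w,y'')\in\Gamma$, then $y'+y''\ge0$, so $y-y''\le re$. Since $\Gamma$ is a convex cone, $\rho$ is sublinear. Moreover,

$$\rho(y+se,w)=\rho(y,w)+s,\qquad\rho(y,0)=\inf\{r:y\le re\}.$$

Let $Y'$ be the quotient of $Y\times X$ by the subspace $\{\zeta:\rho(\zeta)\le0,\ \rho(-\zeta)\le0\}$. Order it by declaring $\zeta\le0$ when $\rho(\zeta)\le0$. It is Archimedean, since $n\zeta\le\zeta'$ implies $n\rho(\zeta)\le\rho(\zeta')$. The two displayed identities show that it is an extension of $Y$ under $y\mapsto(y,0)$.

Let $Sw$ be the class of $(0,w)$. If $(w,y')\in\Gamma$, then $\rho(-y',w)\le0$, that is, $Sw\le y'$. This gives (1).

To prove tightness, suppose $y+Sw\le b_\alpha$ for all $\alpha$, and let $\varepsilon>0$. For each $\alpha$ we have $\rho(y-b_\alpha,w)\le0$, so there are $n$ and $v$ with

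$$y+p_n(w,v)\le b_\alpha+\varepsilon e.\tag{4}$$

Since $\lambda$ is uncountable and regular, one $n$ serves for cofinally many $\alpha$. Since $(b_\alpha)$ decreases, it serves for all $\alpha$.

For this $n$, let $C_\alpha$ be the set of $v\in X$ satisfying (4). These sets are nonempty, convex and decreasing. They are closed because the $g_i$ are continuous on closed domains. As $X$ contains no $\lambda$-chain, they have a common point $v$. Then $y_1=y+p_n(w,v)-\varepsilon e$ belongs to $Y$, lies below every $b_\alpha$, and satisfies $y+Sw\le y_1+\varepsilon e$. □

THEOREM 5.1. *The following are equivalent:*

(1) *every ordered Banach space $Y$ for which $(X,Y)$ has the continuous sum rule has the $\kappa$-interpolation property;*

(2) *$X$ contains a $\lambda$-chain for every uncountable regular $\lambda\le\kappa$.*

*Proof.* (2) → (1). Let $\mu\le\nu\le\kappa$ be infinite and regular. Then $I(\mu,\nu)$ holds by Lemma 3.2 if $\nu=\aleph_0$, and by Lemma 5.2 otherwise. Now apply Lemma 2.1.

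(1) → (2). Suppose that $X$ contains no $\lambda$-chain for some uncountable regular $\lambda\le\kappa$. Let $Y_0$ consist of the triples $(u,s,t)\in\ell_\infty(\lambda)\times\mathbb R^2$ such that $u$ is eventually equal to $(s+t)/2$. Give it the coordinatewise order and the unit $e=(\mathbf 1,1,1)$. Put

$$a=(0,1,-1),\qquad b_\alpha=(\mathbf 1_{[\alpha,\lambda)},1,1).$$

Then $(b_\alpha)$ decreases and $\pm a\le b_\alpha$ for all $\alpha$.

No tight extension of $Y_0$ contains an element between $\{a,-a\}$ and $\{b_\alpha\}$. Otherwise there would be a lower bound $(u,s,t)\in Y_0$ of $\{b_\alpha\}$ with $\pm a\le(u,s,t)+e/2$, and so $s,t\ge1/2$. But a lower bound has $u\le0$, which forces $s+t\le0$.

Let $\theta=|X|^+$. We construct an increasing family $(Y_\xi)_{\xi<\theta}$ of tight extensions of $Y_0$, taking unions at limit ordinals. Given $Y_\xi$, well-order the admissible pairs with values in $\overline{Y}_\xi$. Apply Lemma 5.3 to them successively, again taking unions at limits, and let $Y_{\xi+1}$ be the completion of the resulting space. All inclusions preserve the norm and the order, so each pair remains admissible along the way.

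The union $Y=\bigcup_{\xi<\theta}Y_\xi$ is a tight extension of $Y_0$, so it fails $\lambda$-interpolation, and hence $\kappa$-interpolation. Every sequence in $Y$ lies in some $Y_{\xi+1}$, so $Y$ is an ordered Banach space.

Finally, let $f_1,f_2\colon X\to\overline Y$ be as in the continuous sum rule, and let $T\in\partial(f_1+f_2)(x)$. The associated pair $g_1,g_2$ of §3 is admissible. It takes at most $|X|$ values, so all its finite values lie in some $Y_\xi$. By construction there is a linear $S\colon X\to Y_{\xi+1}$ satisfying (1), and $S$ is continuous by Lemma 3.1. Thus $(X,Y)$ has the continuous sum rule, and statement (1) of the theorem fails. □

Combining Theorems 4.1 and 5.1 gives our last result.

COROLLARY. *The following are equivalent:*

(1) *there is $\kappa$ such that, for every ordered Banach space $Y$, the continuous sum rule for $(X,Y)$ is equivalent to the $\kappa$-interpolation property of $Y$;*

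(2) *$X$ contains a $\lambda$-chain for every uncountable regular $\lambda\le\operatorname{dens}X$.*

*In that case one can take $\kappa=\operatorname{dens}X$.*

EXAMPLES. (1) In $\ell_1(\lambda)$, the sets of probability vectors supported in $[\alpha,\lambda)$ form a $\lambda$-chain. So the Corollary applies whenever $X$ contains a copy of $\ell_1(\operatorname{dens}X)$. This covers $\ell_1(I)$ for infinite $I$, with $\kappa=|I|$, and $\ell_\infty$, with $\kappa=2^{\aleph_0}$.

(2) A weakly Lindelöf space, in particular a reflexive one, contains no $\lambda$-chain. If it is nonseparable, countable interpolation is necessary but not sufficient for the continuous sum rule, and no uncountable $\kappa$-interpolation property is necessary.

(3) Recall that $X$ has Corson's property (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection [8], [16]. If $\operatorname{dens}X=\aleph_1$, every such family has a subfamily of at most $\aleph_1$ sets with empty intersection. Taking partial intersections, we see that $X$ contains an $\aleph_1$-chain exactly when it fails (C). So for these spaces the continuous sum rule is equivalent to $\aleph_1$-interpolation, over all ordered Banach ranges, if and only if $X$ fails (C).

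REMARK. The space built in Theorem 5.1 is not asserted to be a lattice. Also, when condition (2) of the last Corollary fails, we show that no $\kappa$-interpolation property describes the ranges with the continuous sum rule, but we do not give another description of them.
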